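# A Short Convergence Proof for PAGESTORM-PG

Claude

*Autonomous unpublished manuscript*

## Abstract

PAGESTORM-PG is a policy gradient method that switches at random between a large-batch estimate and a recursive momentum estimate. We give a short, self-contained proof of its convergence theorem, with the original constants, from the four standard assumptions on the policy and the rewards. A single Hessian bound for the importance-weighted return replaces the usual chain of auxiliary results. In particular, we do not need the lemma that bounds the variance of the importance weights by the distance between parameters. One variance computation then covers the initialization and both branches of the algorithm. We also show that a step-size restriction, used in the original proof but missing from its statement, cannot be omitted.

## 1 Introduction

In episodic reinforcement learning, a policy $\pi_\theta$ generates a trajectory $\tau=(x_0,a_0,\dots,x_{H-1},a_{H-1})$ with law $P_\theta$. Policy gradient methods use sampled trajectories to maximize

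$$J(\theta)=\mathbb E_{\tau\sim P_\theta}\sum_{h=0}^{H-1}\gamma^h r(x_h,a_h),\qquad \theta\in\mathbb R^n. \tag{1}$$

Variance-reduced methods reuse the previous gradient estimate and correct for the change of $P_\theta$ with importance weights. Their analysis has two parts. The *policy part* shows that $J$ is smooth and that the weighted estimator is Lipschitz in mean square. The *optimization part* turns these facts into a convergence rate.

Mehillaj, Kopylov, Mandula and Gasser [1] introduced PAGESTORM-PG and bounded its average squared gradient norm [1, Theorem 4.3]. Their proof relies on [2] for the whole policy part and for a step in each of its two lemmas. Here we prove both parts in about a page, without using any outside lemma.

Section 2 reviews earlier proofs and defines the algorithm. Section 3 compares our argument with those proofs. Section 4 gives the precise statements, and Section 5 concludes. The proofs of the lemma and the theorem are in Appendix A.

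## 2 Models and Methods

We describe the existing arguments in Section 2.1, the estimators and assumptions in Section 2.2, and the algorithm in Section 2.3.

### 2.1 Related Work

The closest analyses are the following.

1. **STORM-PG:** Yuan et al. [2] treat the method without switching, and [1] follows their proof. Their mean-square Lipschitz bound combines bounds on the unweighted estimator with a lemma of Xu, Gao and Gu [3, 4]. That lemma says that the importance weights have variance $O(\|\theta-\theta'\|^2)$. It is proved by expanding an exponentiated Rényi divergence to second order.

2. **PAGE:** The shortest proofs we know for PAGE [5] are those of Li [6] and Lodhi [7]. They join a descent inequality and an error recursion through a potential function. They assume mean-square smoothness and treat neither momentum nor importance weights.

3. **PAGE-PG:** Gargiani et al. [8] treat switching without momentum under the assumptions used here. They import their regularity estimates from [4].

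4. **LVR-PG:** Cesani, Papini and Restelli [9] allow both switching and momentum, with the defensive sampling of [10]. They prove a different, global guarantee under gradient domination. Their proof uses a smoothness proposition, a mean-square lemma, an error recursion and a potential.

Several ideas in our proof are borrowed. The view of a policy gradient estimator as the derivative of an importance-weighted return appears in Tang and Abbeel [11]. The Hessian of the trajectory density is used in [3] to prove smoothness of $J$. Shen et al. [12] integrate Hessian estimates along a segment to build an algorithm.

The splitting of the momentum increment in (4) below comes from STORM [13]. Common parametrizations of PAGE and STORM appear in [9, 14]. The final use of smoothness and polarization is standard; see [15].

### 2.2 Estimators and Assumptions

For a trajectory sampled from $P_{\theta'}$, put

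$$c_h=\gamma^h r(x_h,a_h)-b_h,\qquad \ell_h(\theta)=\sum_{k=0}^h\log\pi_\theta(a_k\mid x_k),\qquad w_h(\theta)=e^{\ell_h(\theta)-\ell_h(\theta')}.$$

Thus $w_h$ is the likelihood ratio of the first $h+1$ state-action pairs. The baselines $b_h$ may be constants. They may also be bounded functions of $x_h$, provided that $\mathbb E_{P_\theta}\sum_h b_h$ does not depend on $\theta$. This is the condition for the unbiasedness assumed in [1].

The GPOMDP estimator and its importance-weighted version are

$$d(\theta)=\sum_{h=0}^{H-1}c_h\nabla\ell_h(\theta),\qquad d^{\theta'}(\theta)=\sum_{h=0}^{H-1}c_h\,w_h(\theta)\nabla\ell_h(\theta). \tag{2}$$

Write $\operatorname{Var}X=\mathbb E\|X-\mathbb EX\|^2$. We make the four assumptions of [1, 2], uniformly in states, actions and parameters.

- **(A1) Boundedness:** $|c_h|\le R_h$ and $\|\nabla\log\pi_\theta(a\mid x)\|\le M$.
- **(A2) Smoothness:** $\|\nabla^2\log\pi_\theta(a\mid x)\|\le N$.
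- **(A3) Finite variance:** $\operatorname{Var}d(\theta)\le\sigma^2$ under $P_\theta$.
- **(A4) Finite importance-weight variance:** $\operatorname{Var}w_{H-1}(\theta)\le\phi^2$ under $P_{\theta'}$.

### 2.3 PAGESTORM-PG

Fix a step size $\eta>0$, batch sizes $S_0$ and $B$, and $p,\alpha\in[0,1]$. Let $(\alpha_0,B_0)=(1,S_0)$. For $t\ge1$, a coin independent of the past selects

$$(\alpha_t,B_t)=\begin{cases}(1,S_0)&\text{with probability }p,\\ (\alpha,B)&\text{with probability }1-p.\end{cases}$$

Set $g_{-1}=0$ and $\theta_{-1}=\theta_0$. At each time $t\ge0$, the algorithm samples $B_t$ independent trajectories from $P_{\theta_t}$ and computes

$$g_t=(1-\alpha_t)g_{t-1}+\frac1{B_t}\sum_{i=1}^{B_t}D_t(\tau_i),\qquad \theta_{t+1}=\theta_t+\eta g_t, \tag{3}$$

where

$$D_t=\alpha_t\,d(\theta_t)+(1-\alpha_t)\big[d(\theta_t)-d^{\theta_t}(\theta_{t-1})\big]. \tag{4}$$

This is Algorithm 2 of [1], with the initial batch and every later large batch written as a momentum step with $\alpha_t=1$. We read the argument printed there as "$\theta+1$" as the previous iterate, in agreement with [1, Equations (8) and (13)].

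## 3 Results

We obtain the bound of [1, Theorem 4.3] in the stronger form found at the end of that paper's appendix, which has $\alpha^2$ in place of $\alpha$ in the second numerator. Our hypotheses are the ones used in that appendix.

### Comparison of different proofs

Table 1 lists the steps needed to get from (A1)–(A4) to the theorem.

| Step | Earlier proofs | This proof |
|---|---|---|
| Smoothness of $J$ | Hessian of the trajectory density [3] | First moment of the Hessian bound (10) |
| Norm bound and Lipschitz constant for $d$ | Separate estimates [2, 4, 8] | Not needed |
| $\operatorname{Var}w_h=O(\lVert\theta-\theta'\rVert^2)$ | Rényi divergence expansion [3, 4] | Not needed |
| Mean-square Lipschitz bound | Built from the previous two rows [2], or assumed [6, 7] | Second moment of (10) |
| Initial, large-batch and recursive errors | Three cases [1, 6, 7] | One inequality, (11) |
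| Accumulated error | A further lemma [1, 2] or a potential [6, 7, 9] | Time average of (11) |

Table 1: Steps in a complete convergence proof.

The main saving is in the policy part. The earlier route treats the weight $w_h$ and the score $\nabla\ell_h$ as separate factors and proves a continuity estimate for each. Their product is simply $\nabla w_h$, so one more derivative controls both at once. The same derivative is already needed for the smoothness of $J$.

The optimization part keeps the two standard ingredients, smoothness and an error recursion. It is shorter because (3) has no separate cases and starts from zero, so there is no initial-error term to carry along.

## 4 Discussion

The argument uses the decision process only through three properties of the estimator. We state these first and then give the theorem.

### 4.1 Convergence Analysis

**Lemma 4.1.** *Assume (A1), (A2) and (A4). There are constants $L$ and $C_\gamma$ such that, for all $\theta,\theta'$ and $\tau\sim P_{\theta'}$,*

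$$\mathbb E\,d^{\theta'}(\theta)=\nabla J(\theta), \tag{5}$$

$$\|\nabla^2J(\theta)\|\le L, \tag{6}$$

$$\mathbb E\|d(\theta')-d^{\theta'}(\theta)\|^2\le C_\gamma^2\|\theta'-\theta\|^2. \tag{7}$$

*One valid choice is $L=K$ and $C_\gamma=K\sqrt{1+\phi^2}$, where*

$$K=\sum_{h=0}^{H-1}K_h,\qquad K_h=R_h\big((h+1)^2M^2+(h+1)N\big).$$

For $|r|\le R$, $\gamma<1$ and zero baselines, this gives the horizon-free bound $K\le 2RM^2/(1-\gamma)^3+RN/(1-\gamma)^2$.

In [1], $C_\gamma^2$ is the mean-square constant inherited from [2], and its value is left unspecified. The theorem below holds for every valid choice of constants, including the smallest.

**Theorem 4.2.** *Assume (A1)–(A4), and let $L$ and $C_\gamma$ be any constants satisfying (6) and (7). Put $\Delta=\sup J-J(\theta_0)$ and $\kappa=\alpha+p(1-\alpha)^2$. Suppose that $\kappa>0$,*

$$\eta L\le\frac12\qquad\text{and}\qquad \frac{4\eta^2(1-p)(1-\alpha)^2C_\gamma^2}{\kappa B}\le1. \tag{8}$$

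*Then, for every $T\ge1$,*

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla J(\theta_t)\|^2\le\frac{2\Delta}{\eta T}+\frac{2\sigma^2}{\kappa}\left(\frac{(1-p)\alpha^2}{B}+\frac1{TS_0}+\frac p{S_0}\right). \tag{9}$$

Since $\alpha^2\le\alpha$, this implies the inequality displayed in [1, Theorem 4.3]. The three terms in parentheses all come from one quantity, the time average of $\mathbb E[\alpha_t^2/B_t]$.

The condition $\eta L\le\frac12$ is absent from the statement in [1], but it is used in the last step of Equation (18) there. Without a restriction of this kind the statement is false, as the following example shows.

**Example 4.3.** Take one state, $H=1$, actions $a\in\{0,1\}$, reward $r=a$, no baseline, and $\pi_\theta(1)=\frac12+\frac14\sin\theta$. Both action probabilities lie in $[\frac14,\frac34]$ and have bounded derivatives, so (A1)–(A4) hold. Here $J(\theta)=\pi_\theta(1)$, so at $\theta_0=0$ we have $J'(\theta_0)=\Delta=\frac14$.

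Fix any $T$ and any $p,\alpha$ with $\kappa>0$, and take $\eta=16$. The term $t=0$ alone makes the left side of (9) at least $1/(16T)$. As $B,S_0\to\infty$, the second condition in (8) eventually holds. The right side tends to $1/(32T)$, whether it is written with $\alpha$ or with $\alpha^2$.

## 5 Summary

We proved the convergence theorem for PAGESTORM-PG directly from the assumptions on the policy and the rewards. Smoothness and the mean-square Lipschitz bound follow from the first and second moments of one random Hessian. The rate then follows by adding two averaged inequalities. Lemma 4.1 does not refer to the algorithm, so it also applies to other methods built on the estimators (2).

## References

[1] E. Mehillaj, V. Kopylov, J. Mandula, and C. Gasser, "Probabilistic gradient estimators for policy gradient methods", report.

[2] H. Yuan, X. Lian, J. Liu, and Y. Zhou, "Stochastic recursive momentum for policy gradient methods", 2020. arXiv:2003.04302.

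[3] P. Xu, F. Gao, and Q. Gu, "An improved convergence analysis of stochastic variance-reduced policy gradient", 2019. arXiv:1905.12615.

[4] P. Xu, F. Gao, and Q. Gu, "Sample efficient policy gradient methods with recursive variance reduction", 2019. arXiv:1909.08610.

[5] Z. Li, H. Bao, X. Zhang, and P. Richtárik, "PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization", in *ICML*, 2021. arXiv:2008.10898.

[6] Z. Li, "A short note of PAGE: Optimal convergence rates for nonconvex optimization", 2021. arXiv:2106.09663.

[7] A. Lodhi, "Variance reduction note 3: The convergence of PAGE", 2026. arXiv:2611.01523.

[8] M. Gargiani, A. Zanelli, A. Martinelli, T. Summers, and J. Lygeros, "PAGE-PG: A simple and loopless variance-reduced policy gradient method with probabilistic gradient estimation", in *ICML*, 2022. arXiv:2202.00308.

[9] L. Cesani, M. Papini, and M. Restelli, "Variance-reduced policy gradient is nearly minimax-optimal", 2026. arXiv:2610.13692.

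[10] G. Paczolay, M. Papini, A. M. Metelli, I. Harmati, and M. Restelli, "Sample complexity of variance-reduced policy gradient: Weaker assumptions and lower bounds". arXiv:2610.03165.

[11] J. Tang and P. Abbeel, "On a connection between importance sampling and the likelihood ratio policy gradient", in *NIPS*, 2010.

[12] Z. Shen, A. Ribeiro, H. Hassani, H. Qian, and C. Mi, "Hessian aided policy gradient", in *ICML*, 2019.

[13] A. Cutkosky and F. Orabona, "Momentum-based variance reduction in non-convex SGD", in *NeurIPS*, 2019.

[14] Z. Luo, A. Upadhyay, M. B. Sahin, S. B. Moon, A. Makur, and A. Hashemi, "Unified high-probability analysis of stochastic variance-reduced estimation", 2026. arXiv:2605.15388.

[15] L. M. Nguyen, J. Liu, K. Scheinberg, and M. Takáč, "Stochastic recursive gradient algorithm for nonconvex optimization", 2017. arXiv:1705.07261.

## A Convergence proofs

**Proof of Lemma 4.1**

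Fix $\theta'$, draw $\tau\sim P_{\theta'}$, and consider the importance-weighted return

$$F(\theta)=\sum_h c_h\,w_h(\theta).$$

By change of measure, $\mathbb EF$ equals $J$ up to an additive constant. Since $\nabla w_h=w_h\nabla\ell_h$, we have $\nabla F(\theta)=d^{\theta'}(\theta)$, and in particular $\nabla F(\theta')=d(\theta')$. Differentiating again and using (A1) and (A2),

$$\|\nabla^2F(\theta)\|=\Big\|\sum_h c_hw_h\big(\nabla\ell_h\nabla\ell_h^{\top}+\nabla^2\ell_h\big)\Big\|\le\sum_hK_h\,w_h(\theta). \tag{10}$$

We may differentiate $\mathbb EF$ twice under the expectation, because $w_h(\theta)\le e^{HM\|\theta-\theta'\|}$ for every trajectory. The first derivative gives (5). The second gives (6) with $L=K$, by (10) and $\mathbb Ew_h=1$.

Next, $w_h=\mathbb E[w_{H-1}\mid x_0,a_0,\dots,x_h,a_h]$, so $\mathbb Ew_h^2\le1+\phi^2$ by Jensen's inequality and (A4). The triangle inequality in $L^2$, applied to (10), gives $\mathbb E\|\nabla^2F\|^2\le(1+\phi^2)K^2$ at every point. With $v=\theta-\theta'$, it follows that

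$$\mathbb E\|\nabla F(\theta)-\nabla F(\theta')\|^2\le\int_0^1\mathbb E\|\nabla^2F(\theta'+sv)\,v\|^2\,ds\le(1+\phi^2)K^2\|v\|^2.$$

This is (7). □

**Proof of the main theorem 4.2**

Let $e_t=g_t-\nabla J(\theta_t)$ for $t\ge0$, and let $e_{-1}=0$. Write $\mathbb A[X_t]=\frac1T\sum_{t=0}^{T-1}\mathbb EX_t$. Each $g_t$ is bounded, by (A1) and induction, so all expectations below are finite.

Condition on the past and on the coin at time $t$. By (5), $D_t$ has mean $\nabla J(\theta_t)-(1-\alpha_t)\nabla J(\theta_{t-1})$. Hence, by (3), $e_t$ has mean $(1-\alpha_t)e_{t-1}$ and variance $\operatorname{Var}(D_t)/B_t$. Applying $\operatorname{Var}(X+Y)\le2\operatorname{Var}X+2\mathbb E\|Y\|^2$ to (4), with (A3) and (7), gives

$$\operatorname{Var}D_t\le2\alpha_t^2\sigma^2+2(1-\alpha_t)^2C_\gamma^2\eta^2\|g_{t-1}\|^2.$$

Now add the squared mean of $e_t$ to its variance and take expectations. The coin is independent of the past, $B_t=B$ whenever $\alpha_t\ne1$, and $\mathbb E(1-\alpha_t)^2\le q:=(1-p)(1-\alpha)^2$. Therefore, for all $t\ge0$,

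$$\mathbb E\|e_t\|^2\le q\,\mathbb E\|e_{t-1}\|^2+\frac{2q\eta^2C_\gamma^2}{B}\,\mathbb E\|g_{t-1}\|^2+2\sigma^2\,\mathbb E\frac{\alpha_t^2}{B_t}. \tag{11}$$

The first coefficient is at most $1-\kappa$, since $q+\kappa=(1-\alpha)^2+\alpha\le1$. The second is at most $\kappa/2$, by (8). Average (11) over $0\le t<T$. Because $e_{-1}=g_{-1}=0$, replacing $t-1$ by $t$ can only increase the averages on the right. Rearranging and dividing by $\kappa$ gives

$$\mathbb A\|e_t\|^2\le\frac12\,\mathbb A\|g_t\|^2+\frac{2\sigma^2}{\kappa}\,\mathbb A\frac{\alpha_t^2}{B_t}. \tag{12}$$

By (6) and $\eta L\le\frac12$, Taylor's formula gives $J(\theta_{t+1})-J(\theta_t)\ge\eta\langle\nabla J(\theta_t),g_t\rangle-\frac\eta4\|g_t\|^2$. The left sides sum to at most $\Delta$, so

$$2\,\mathbb A\langle\nabla J(\theta_t),g_t\rangle\le\frac12\,\mathbb A\|g_t\|^2+\frac{2\Delta}{\eta T}. \tag{13}$$

Add (12) and (13). Since $\|e_t\|^2+2\langle\nabla J(\theta_t),g_t\rangle=\|\nabla J(\theta_t)\|^2+\|g_t\|^2$, the terms in $\|g_t\|^2$ cancel, leaving

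$$\mathbb A\|\nabla J(\theta_t)\|^2\le\frac{2\Delta}{\eta T}+\frac{2\sigma^2}{\kappa}\,\mathbb A\frac{\alpha_t^2}{B_t}.$$

Finally, $\mathbb E[\alpha_t^2/B_t]$ equals $1/S_0$ for $t=0$ and $p/S_0+(1-p)\alpha^2/B$ for $t\ge1$. This gives (9). □
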